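# Floating-point roundoff error and holes in the spectrum of a reversible Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a reversible Markov chain with spectral gap at least $\lambda$, and suppose that the probabilities of its moves carry relative errors of at most $\epsilon$. Floating-point roundoff has this effect when, for example, the state space is a bounded box and the transition densities are log-Lipschitz. The usual bound on the resulting bias is of order $\epsilon/\lambda$. We show that if the spectrum of $I-P$ avoids $m$ disjoint intervals $(a_i,b_i)\subseteq(\lambda,1)$, then the bias is at most $\epsilon\sqrt\tau$, where $\tau=\lambda^{-1}\prod_i a_i/b_i$, times a factor which for fixed $m$ is polylogarithmic in $1/\lambda$. The bound does not involve the dimension, the number of states or the number of modes. For every choice of the intervals it is optimal up to such a factor. If $P$ is also positive semidefinite and $\epsilon\sqrt\tau$ is polylogarithmically small, then from a warm start the perturbed chain stays close in law to the exact one at all times, and converges geometrically at nearly the rate $\lambda$.

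## 1. Introduction.

A computer never runs exactly the Markov chain that was analysed. One would therefore like to know how much precision is needed for the simulated chain to converge at the right speed, and to the right distribution. We show that, for reversible chains with small relative errors, the answer can be far smaller than the relaxation time suggests.

Let $P$ be a Markov kernel on a standard Borel space $\mathcal X$, with stationary distribution $\pi$, and write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Geometric ergodicity means that $\|P^n(x,\cdot)-\pi\|\le M(x)\rho^n$ for some $\rho<1$. Roberts, Rosenthal and Schwartz (1998) modelled roundoff by a map $h:\mathcal X\to\mathcal X$ close to the identity, which turns $P$ into

$$P_h(x,A)=P(x,h^{-1}(A)).\tag{1}$$

Breyer, Roberts and Rosenthal (2001) pointed out that floating-point errors are relative, so that $|h(x)-x|\le\delta|x|$. They gave a drift condition which survives such errors. They also raised the question of what the new stationary distribution is, and left it aside.

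There are now many bounds on this bias; see Mitrophanov (2005), Rudolf and Schweizer (2018), Negrea and Rosenthal (2021) and, for low-precision arithmetic, Solinas et al. (2026). They multiply the error in one step by a mixing or relaxation time. As Rudolf, Smith and Quiroz (2024, Section 19.2.3) observe, this can give poor estimates for multimodal targets.

We use the fact that the errors in the transition probabilities are also relative. Thus we consider kernels $\widetilde P$, not necessarily reversible, with

$$|\widetilde P(x,A)-P(x,A)|\le\epsilon\,P(x,A)\qquad\text{whenever }x\notin A.\tag{2}$$

Assume that $P$ is reversible, and let $L=I-P$. Suppose that the spectrum of $L$ on the mean-zero functions in $L^2(\pi)$ satisfies

$$\operatorname{spec}(L)\subseteq[\lambda,2]\setminus\bigcup_{i=1}^m(a_i,b_i),\qquad 0<\lambda\le a_1<b_1\le a_2<\dots<b_m\le1.\tag{3}$$

(We allow $m=0$, with $\lambda\le1$.) We call the intervals $(a_i,b_i)$ *holes*. A hole arises whenever the chain equilibrates inside its modes much faster than it leaves them. Nothing is assumed about multiplicities, and the spectrum need not be discrete. Put

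$$\tau=\frac1\lambda\prod_{i=1}^m\frac{a_i}{b_i},\qquad p=4+\log\frac1\lambda .\tag{4}$$

So $\tau$ is what remains of the relaxation time when the unoccupied time scales are removed. Our main result, Theorem 8, shows that $\widetilde P$ has a stationary distribution $\widetilde\pi$ with

$$\|\widetilde\pi-\pi\|\le\epsilon\,(Cp)^{4m+1}\sqrt\tau ,\tag{5}$$

provided the right side is at most 1. Here and below $C$ and $c$ are positive universal constants, which may change from line to line.

Several earlier results improve on $\epsilon/\lambda$ in special cases. On $n$ states, O'Cinneide (1993) obtained a bound of order $n\epsilon$ under (2), and Thiede, Van Koten and Weare (2015) bounded the sensitivity to each entry through hitting probabilities. Barlow (1993) and Zhang (1993) treated finite, nearly uncoupled chains with a given block structure. When both chains are finite and reversible, $\epsilon$ times the graph diameter suffices (Cornelissen, Apers and Gribling, 2026, Theorem 6.9). Lin, Liu and Smith (2023) and Lin, Smith and Zhao (2026) reached roughly the square root of the relaxation time for Gibbs samplers under spatial mixing. We know of no earlier bound which gains from a hole using the location of the spectrum alone.

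Section 2 reduces (1) to (2). Section 3 proves the gradient inequality on which everything rests. Section 4 deduces (5) and, for positive semidefinite $P$, the results on finite times and geometric ergodicity. Section 5 explains how to find holes, Section 6 shows that $\sqrt\tau$ cannot be improved, and Section 7 contains examples.

**Remark.** Like Breyer et al. (2001), we ignore overflow and underflow, and we take the random numbers to be ideal. Condition (2) is uniform in $x$. It therefore excludes the rounded Gaussian random walk Metropolis algorithm on all of $\mathbf R$, which is their Example 2. We have not optimised the constants or the power of $p$.

## 2. Floating-point roundoff as a relative perturbation.

Let $h$ round each coordinate to the nearest floating-point number with $N$ fractional bits. Then $h\circ h=h$, and $|h(x)_j-x_j|\le\delta|x_j|$ with $\delta=2^{-N}$. Let $\mathcal X\subseteq\mathbf R^d$ be a product of intervals which $h$ maps into itself.

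Suppose that from $x$ the chain $P$ replaces a block $x_B$ of coordinates by $y$ with density $k_B(x,y)$, where $\sum_B\int k_B(x,y)\,dy\le1$, and otherwise stays at $x$. Metropolis–Hastings algorithms with proposal densities have this form, as do random-scan Gibbs and Metropolis-within-Gibbs samplers. Assume that

$$|k_B(h(x),y)-k_B(x,y)|\le\epsilon\,k_B(x,y)\qquad\text{for all }B,x,y.\tag{6}$$

If $\mathcal X$ is bounded and $\log k_B$ is Lipschitz in $x$, uniformly in $y$, then (6) holds with $\epsilon=O(\delta)$.

The kernel $P_h$ is discrete, so it cannot itself satisfy (2). However, it is the image of a kernel which does.

**Proposition 1.** Assume (6), and define $\widetilde P$ like $P$, with $k_B(h(x),y)$ in place of $k_B(x,y)$. Then (2) holds, and for every initial law $\mu$ and every $n$,
$$(\mu\widetilde P^n)\circ h^{-1}=(\mu\circ h^{-1})P_h^n.$$

**Proof.** Integrating (6) gives (2). Put $z=h(x)$. Since $h$ is coordinatewise and idempotent, $(y,x_{-B})$ and $(y,z_{-B})$ have the same image under $h$, and so do $x$ and $z$. Hence $\widetilde P(x,h^{-1}(A))=P_h(h(x),A)$, and the result follows by induction. ∎

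## 3. A gradient inequality for chains satisfying (3).

In this section and the next, $P$ is reversible and satisfies (3). We work in $L^q(\pi)$ with $q=p/(p-1)$, so that $1<q\le4/3$ and $1/(q-1)\le p$. Functions are real-valued in this section.

Write $\langle f,g\rangle=\int fg\,d\pi$ and $\Delta f=f(y)-f(x)$. For a $\pi$-reversible Markov kernel $S$, let $\iint_S$ denote integration against $\pi(dx)S(x,dy)$, and define the seminorm
$$D_S(f)=\Big(\iint_S|\Delta f|^q\Big)^{1/q}.$$
The kernel $S$ is a contraction of $L^q$. For $f\in L^q$ and $\psi\in L^p$ we have

$$\|(I-S)f\|_q\le D_S(f)\le2\|f\|_q,\qquad \langle\psi,(I-S)f\rangle=\tfrac12\iint_S\Delta\psi\,\Delta f.\tag{7}$$

Our aim is to bound $D_P(g)$ by $\|Lg\|_q$. We do so by moving through the time scales of the chain. For $s>0$ let
$$R_s=s(s+L)^{-1}=\sum_{n\ge0}s(1+s)^{-n-1}P^n,\qquad G_s=D_{R_s}.$$
Thus $R_s$ runs the chain for a geometric time of mean $1/s$. These kernels are reversible, they commute, and

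$$LR_s=s(I-R_s),\qquad L=(s+L)(I-R_s).\tag{8}$$

Let $\Pi f=\pi(f)$. The operator $e^{-tL}-\Pi$ has norm at most $2$ on $L^1$ and at most $e^{-\lambda t}$ on $L^2$. By the Riesz–Thorin theorem its norm on $L^q$ is at most $2e^{-2\lambda t/p}$. Hence $Z=\int_0^\infty(e^{-tL}-\Pi)\,dt$ satisfies

$$ZL=LZ=I-\Pi,\qquad\|Z\|_{q\to q}\le p/\lambda.\tag{9}$$

Finally, let $\sigma=e^{-2p}$ and $\mathbf F=\{0\}\cup\{\pm2^j:j\in\mathbf Z\}$.

Part (a) of the next lemma is a version of a known inequality, based on an argument of Stein (1970); see Coulhon and Duong (2003) and Dungey (2008). Part (b) improves it for functions whose values are nearly in $\mathbf F$. Closeness to a step function is used in a related way by Kwok et al. (2013).

**Lemma 2.** Let $S$ be a $\pi$-reversible Markov kernel, and let $f\in L^q$.

(a) $D_S(f)^2\le6p\,\|f\|_q\,\|(I-S)f\|_q$.

(b) If $\|f\|_q\le2$, if $v\in L^q$ takes values in $\mathbf F$, and if $0<\kappa\le1$, then
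$$D_S(f)\le\kappa\big(\|f-v\|_q+\sigma\big)+\frac{500p^2}{\kappa}\|(I-S)f\|_q .$$

**Proof.** Let $w(t)=|t|$ in case (a), and $w(t)=\operatorname{dist}(t,\mathbf F)$ in case (b). Put $\Psi(t)=\int_0^tw(u)^{q-2}du$. Then $|\Psi(t)|\le\Gamma|t|^{q-1}$, where in case (a) we may take $\Gamma=p$. In case (b) the interval $[2^j,2^{j+1}]$ contributes $2\cdot2^{(j-1)(q-1)}/(q-1)$ to the integral. Summing over $2^j\le|t|$, we may take
$$\Gamma=\frac{2}{(q-1)(2^{q-1}-1)}\le3p^2.$$

Write $X=D_S(f)$, $Y=\|(I-S)f\|_q$ and $W=w(f(x))+|\Delta f|$. Since $w$ is 1-Lipschitz, $w\le W$ between $f(x)$ and $f(y)$. As $q<2$, it follows from (7) and Hölder's inequality that
$$\iint_S(\Delta f)^2W^{q-2}\le\iint_S\Delta f\,\Delta\Psi(f)\le2\Gamma\|f\|_q^{q-1}Y,$$
the integrands being taken as zero where $\Delta f=0$. Now apply Hölder's inequality to $|\Delta f|^q=((\Delta f)^2W^{q-2})^{q/2}\,(W^q)^{1-q/2}$. This gives
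$$X^2\le2\Gamma\|f\|_q^{q-1}\,Y\,\big(\|w(f)\|_q+X\big)^{2-q}.$$

In case (a) the last bracket is at most $3\|f\|_q$, and we are done.

In case (b) let $U=\|f-v\|_q+\sigma$, so that $U\ge\|w(f)\|_q$. Since $\sigma^{-(q-1)}\le e^3$, we have $(U+X)^{2-q}\le e^3(U+X)$. Therefore $X^2\le12e^3p^2Y(U+X)$. Either $X\le\kappa U$, or else $U+X\le2X/\kappa$ and so $X\le24e^3p^2Y/\kappa\le500p^2Y/\kappa$. ∎

The next lemma carries a hole from $L^2$ over to $L^q$.

**Lemma 3.** If $(a,b)$ is a hole, then for all $f\in L^q$,
$$\|f\|_q\le2\|R_{4a}f\|_q+\frac{2p}{b}\|Lf\|_q .$$

**Proof.** Let $F=\operatorname{sgn}(f)|f|^{q/2}$ and $f^*=\operatorname{sgn}(f)|f|^{q-1}$. We use the pointwise inequalities

$$\tfrac2p(\Delta F)^2\le\Delta f\,\Delta f^*\le2(\Delta F)^2 ,\tag{10}$$

which are of Stroock–Varopoulos type (cf. Varopoulos, 1985). The first is the Cauchy–Schwarz inequality for $\Delta F=\frac q2\int_{f(x)}^{f(y)}|u|^{q/2-1}du$, since $q^2/(4(q-1))\le p/2$. For the second, let $s=|f(x)|$ and $t=|f(y)|$. If the signs agree, use $st^{q-1}+ts^{q-1}\ge2(st)^{q/2}$. If they differ, use $(s+t)(s^{q-1}+t^{q-1})\le2(s^q+t^q)$.

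For $u\ge0$ outside $(a,b)$ we have $u/(4a+u)\le\frac14+u/b$. Hence, by (7), (10) and the spectral theorem,
$$\begin{aligned}\langle f^*,(I-R_{4a})f\rangle&\le2\langle F,(I-R_{4a})F\rangle\\&\le\tfrac12\|F\|_2^2+\tfrac2b\langle F,LF\rangle\\&\le\tfrac12\|f\|_q^q+\tfrac pb\langle f^*,Lf\rangle .\end{aligned}$$
Since $\langle f^*,f\rangle=\|f\|_q^q$ and $\|f^*\|_p=\|f\|_q^{q-1}$, Hölder's inequality gives the result. ∎

Now fix $g$ with $\pi(g)=0$ and $\|g\|_q=1$, and let $\ell=\|Lg\|_q$. By (7), (8) and (9),

$$\ell\ge\lambda/p,\qquad G_s(g)\ge\ell/6\ge\sigma\quad\text{for }0<s\le4.\tag{11}$$

To bring in Lemma 2(b), we round $g$ stochastically to $\mathbf F$. Let $\theta\in(0,1)$. If $|t|=(1+\xi)2^j$ with $0\le\xi<1$, define $[t]_\theta$ to be $\operatorname{sgn}(t)2^{j+1}$ when $\theta<\xi$, and $\operatorname{sgn}(t)2^j$ otherwise. Put $[0]_\theta=0$ and $g_\theta=[g]_\theta$. The map $t\mapsto[t]_\theta$ is nondecreasing, $|g_\theta|\le2|g|$, and $\int_0^1g_\theta\,d\theta=g$.

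**Lemma 4.** For $0<s\le4$, $\ \int_0^1G_s(g_\theta)\,d\theta\le11\,G_s(g)$.

**Proof.** By monotonicity, $\int_0^1|\Delta g_\theta|\,d\theta=|\Delta g|$. Therefore, by Hölder's inequality,
$$\int_0^1G_s(g_\theta)^q\,d\theta\le\iint_{R_s}\big(2|g(x)|+2|g(y)|\big)^{q-1}|\Delta g|\le4^{q-1}G_s(g).$$
Thus $\int_0^1G_s(g_\theta)\,d\theta\le(4/G_s(g))^{1/p}\,G_s(g)$. By (11) the first factor is at most $4^{1/4}e^2<11$. ∎

We shall follow the quantity
$$\Phi(s)=1+s\,G_s(g)/\ell$$
from the slowest time scale to the fastest. In general a change of scale costs the square root of the ratio of the scales, up to a factor $Cp$. Crossing a hole costs only $Cp^2$, however wide the hole is. The argument for this alternates thresholding with smoothing, as does an argument of Kun (2016) for expanders.

**Proposition 5.**

(a) If $\lambda\le r\le4$, then $\Phi(r)\le Cp\sqrt{r/\lambda}$.

(b) If $0<p^2s\le r\le4$, then $\Phi(r)\le Cp\sqrt{r/s}\;\Phi(s)$.

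(c) If $(a,b)$ is a hole and $s=10^{-4}b/p^2$, then $\Phi(s)\le Cp^2\,\Phi(4a)$.

**Proof.** (a) By (8), $\|(I-R_r)g\|_q\le\ell/r$. Lemma 2(a) and (11) then give
$$rG_r(g)/\ell\le\sqrt{6pr/\ell}\le p\sqrt{6r/\lambda}.$$

(b) Let $v=g_\theta$ and $f=R_sv$. By (7) and (8),
$$\|f-v\|_q\le G_s(v),\qquad\|(I-R_r)f\|_q\le\tfrac1r\|LR_sv\|_q\le\tfrac sr\,G_s(v).$$
Lemma 2(b), with $S=R_r$ and $\kappa=p\sqrt{s/r}$, gives $G_r(R_sg_\theta)\le\kappa\,(501\,G_s(g_\theta)+\sigma)$. We average over $\theta$, using Minkowski's inequality on the left, and Lemma 4 and (11) on the right. This yields
$$G_r(R_sg)\le Cp\sqrt{s/r}\;G_s(g).$$
The remainder $g'=g-R_sg$ has $\|g'\|_q\le\ell/s$ and $\|(I-R_r)g'\|_q\le2\ell/r$. So $G_r(g')\le\ell\sqrt{12p/(rs)}$ by Lemma 2(a). Add the two bounds and multiply by $r/\ell$.

(c) Let $v=g_\theta$ and $y_n=\|LR_s^nv\|_q$. By (7) and (8), we have $y_1\le sG_s(v)$, $\|R_{4a}Lv\|_q\le4aG_{4a}(v)$ and $\|LR_s\|_{q\to q}\le2s$. Lemma 3, applied to $LR_s^{n+1}v$, therefore gives
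$$y_{n+1}\le8aG_{4a}(v)+\frac{4ps}{b}\,y_n .$$
Since $4ps/b=4\cdot10^{-4}/p$, two applications give
$$y_3\le16aG_{4a}(v)+16\cdot10^{-8}p^{-2}\,sG_s(v).$$

Now take $f=R_s^2v$. Then $\|f-v\|_q\le2G_s(v)$ and $\|(I-R_s)f\|_q=y_3/s$. Lemma 2(b), with $S=R_s$ and $\kappa=1/100$, shows that
$$G_s(R_s^2g_\theta)\le0.028\,G_s(g_\theta)+0.01\,\sigma+Cp^2\frac as\,G_{4a}(g_\theta).$$
Averaging over $\theta$ as before,
$$G_s(R_s^2g)\le\tfrac12G_s(g)+Cp^2\frac as\,G_{4a}(g).$$
Also $G_s(g-R_s^2g)\le2\|g-R_s^2g\|_q\le4\ell/s$. We add these bounds and move $\frac12G_s(g)$ to the left side, obtaining $sG_s(g)\le8\ell+Cp^2aG_{4a}(g)$. ∎

These three estimates combine as follows.

**Theorem 6.** If $P$ is reversible and satisfies (3), then for all $g\in L^q(\pi)$,
$$D_P(g)\le K\,\|(I-P)g\|_q,\qquad\text{where }K=(Cp)^{4m+1}\sqrt\tau .$$

**Proof.** We may assume that $\pi(g)=0$ and $\|g\|_q=1$. Put $a_{m+1}=1$. Proposition 5(a) gives $\Phi(4a_1)\le Cp\sqrt{a_1/\lambda}$. Parts (b) and (c), with $r=4a_{i+1}$ and $s=10^{-4}b_i/p^2$, give
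$$\Phi(4a_{i+1})\le Cp^4\sqrt{a_{i+1}/b_i}\;\Phi(4a_i),\qquad1\le i\le m.$$
Hence $\Phi(4)\le(Cp)^{4m+1}\sqrt\tau$. Finally $R_4\ge\frac4{25}P$ as kernels, so $D_P(g)\le\frac{25}4G_4(g)\le2\ell\,\Phi(4)$. ∎

It matters that $q$ is close to 1. For $q=2$ the best constant in this inequality is $(2/\text{gap})^{1/2}$, whatever holes there may be.

## 4. Bias and geometric ergodicity under perturbations satisfying (2).

If (2) holds, then $|(\widetilde P-P)g(x)|\le\epsilon\int|g(y)-g(x)|\,P(x,dy)$. So $\widetilde P$ is a bounded operator on each $L^r(\pi)$, and Theorem 6 gives

$$\|(\widetilde P-P)g\|_q\le\epsilon K\|Lg\|_q .\tag{12}$$

For complex $g$ the same holds with $2K$ in place of $K$.

To compare the two chains at finite times we also need a resolvent bound, known as Ritt's condition. We include a proof in order to control its dependence on $p$. The first step is a form of the sector estimate of Liskevich and Perelmuter (1995).

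**Lemma 7.** Suppose that $P$ is positive semidefinite on $L^2(\pi)$. Then on complex $L^q(\pi)$,
$$|z-1|\,\|(z-P)^{-1}\|_{q\to q}\le\Lambda:=10p^{3/2},\qquad|z|>1.$$

**Proof.** Identify $\mathbf C$ with $\mathbf R^2$. The function $|u|^q/q$ has gradient $J(u)=u|u|^{q-2}$, and its Hessian at $u\ne0$ has eigenvalues $|u|^{q-2}$ and $(q-1)|u|^{q-2}$. Let $\|f\|_q=1$, and write
$$\omega=\int Pf\;\overline{J(f)}\,d\pi=r\zeta,\qquad0\le r\le1,\quad|\zeta|=1.$$
Then $\|(z-P)f\|_q\ge|z-\omega|\ge1-r$. Since $|z-1|\le|z-\omega|+|1-\omega|$, it suffices to show that $|1-\omega|\le9p^{3/2}(1-r)$.

We have $\Delta J(f)=H\Delta f$, where $H$ is the average of the Hessian along the segment from $f(x)$ to $f(y)$. The matrix $H$ is positive definite with condition number at most $p$. Therefore $\operatorname{Re}(\Delta f\,\overline{\Delta J(f)})\ge p^{-1/2}|\Delta f|\,|\Delta J(f)|$. As $1-\omega=\frac12\iint_P\Delta f\,\overline{\Delta J(f)}$, we get

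$$|1-\omega|\le\sqrt p\,\operatorname{Re}(1-\omega).\tag{13}$$

Next let $\chi(u)=u|u|^{q/2-1}$. For $u,u'\in\mathbf C$ and $M=\max(|u|,|u'|)>0$, the triangle inequality gives $|\chi(u')-\chi(u)|\le2M^{q/2-1}|u'-u|$. So by Taylor's formula,
$$\frac{|u'|^q-|u|^q}{q}-\operatorname{Re}\big((u'-u)\overline{J(u)}\big)\ge\frac{q-1}2M^{q-2}|u'-u|^2\ge\frac{|\chi(u')-\chi(u)|^2}{8p}.$$
Put $u=f(x)$ and $u'=\bar\zeta f(y)$, and apply $\iint_P$. The number $t=\int P\chi(f)\,\overline{\chi(f)}\,d\pi$ lies in $[0,1]$, and we find
$$1-r\ge\frac{1-t\operatorname{Re}\zeta}{4p}\ge\frac{1-\operatorname{Re}\zeta}{8p}.$$
Hence $\operatorname{Re}(1-\omega)=1-r+r(1-\operatorname{Re}\zeta)\le9p(1-r)$, and (13) completes the proof. ∎

We can now prove the main result.

**Theorem 8.** There is a universal constant $C_0$ with the following property. Let $P$ be reversible and satisfy (3), let $\widetilde P$ satisfy (2), and define $\tau$ and $p$ by (4).

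(a) If $\eta_0=\epsilon(C_0p)^{4m+1}\sqrt\tau\le1$, then $\widetilde P$ has a stationary distribution $\widetilde\pi$ with
$$\|\widetilde\pi-\pi\|\le\|d\widetilde\pi/d\pi-1\|_p\le\eta_0 .$$
If $P$ is $\phi$-irreducible, then $\widetilde P$ has no other stationary distribution.

(b) If $P$ is positive semidefinite and $\eta=\epsilon(C_0p)^{4m+6}\sqrt\tau<1$, then for all $\mu\ll\pi$ and all $n\ge0$,

$$\|\mu\widetilde P^n-\mu P^n\|\le\eta\,\|d\mu/d\pi\|_p ,\tag{14}$$

$$\|\mu\widetilde P^n-\widetilde\pi\|\le15\,\|d\mu/d\pi\|_2\;\rho^n,\qquad\text{where }\rho=e^{-(1-\sqrt\eta)\lambda}.\tag{15}$$

**Proof.** (a) Take $C_0$ so large that $4\epsilon K\le\eta_0$ and $\epsilon<1$. Let $E=(\widetilde P-P)Z$. By (9) and (12),
$$I-\widetilde P=(I-E)L,\qquad E1=0,\qquad\|E\|_{q\to q}\le2\epsilon K\le\tfrac12 .$$
Let $u\in L^p$ represent the functional $f\mapsto\pi((I-E)^{-1}f)$. Then $\pi(u)=1$ and $\|u-1\|_p\le4\epsilon K$.

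The range of $L$ is the set of mean-zero functions. So for $u'\in L^p$, the signed measure $u'\pi$ is $\widetilde P$-invariant exactly when $f\mapsto\langle u',(I-E)f\rangle$ is a multiple of $\pi$, that is, when $u'$ is a multiple of $u$.

In particular $u\pi$ is invariant. So is $|u|\pi$, because $|u|\pi\le(|u|\pi)\widetilde P$ and the two sides have equal mass. Thus $|u|$ is a positive multiple of $u$, and $\widetilde\pi=u\pi$ is a probability measure. For uniqueness, note that $I+\widetilde P\ge(1-\epsilon)(I+P)$ as kernels, so that $\widetilde P$ inherits $\phi$-irreducibility.

(b) Operator norms are on complex $L^q$ until further notice. For $|z|>1$ let $T=(z-P)^{-1}$. Since $LT=I-(z-1)T$, Lemma 7 and (12) give $\|(\widetilde P-P)T\|\le4\epsilon K\Lambda$. This is at most $\frac12$ if $C_0$ is large enough. Hence $\widetilde T=(z-\widetilde P)^{-1}=T(I-(\widetilde P-P)T)^{-1}$ exists, and
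$$\|\widetilde T\|\le\frac{2\Lambda}{|z-1|},\qquad\|\widetilde T-T\|\le\frac{8\epsilon K\Lambda^2}{|z-1|},\qquad\|\widetilde T^2-T^2\|\le\frac{24\epsilon K\Lambda^3}{|z-1|^2}.$$

We use Cauchy's formula with the squared resolvent (cf. El-Fallah and Ransford, 2002):
$$(n+1)(\widetilde P^n-P^n)=\frac1{2\pi i}\oint_{|z|=r}z^{n+1}(\widetilde T^2-T^2)\,dz,\qquad r=1+\frac1{n+1}.$$
Here $r^{n+1}\le e$, and $\frac1{2\pi}\oint|z-1|^{-2}|dz|=r/(r^2-1)\le n+1$. So for $C_0$ large enough,
$$\sup_n\|\widetilde P^n-P^n\|_{q\to q}\le24e\,\epsilon K\Lambda^3\le\eta/110 .$$
Applying this to indicator functions proves (14).

Both kernels are Markov, so $\|\widetilde P^n-P^n\|_{\infty\to\infty}\le2$. By the Riesz–Thorin theorem,
$$\|\widetilde P^n-P^n\|_{2\to2}\le2(\eta/220)^{q/2}\le e^{-2}\sqrt\eta .$$
Now consider $L^2(\pi)$ modulo constants, normed by the standard deviation. On this space $\widetilde P^n$ has norm at most $e^{-\lambda n}+e^{-2}\sqrt\eta\le2$. For $k=\lceil1/\lambda\rceil$ we have $1\le\lambda k\le2$, so $\widetilde P^k$ has norm at most $e^{-\lambda k}(1+\sqrt\eta)\le\rho^k$. Hence $\widetilde P^n$ has norm at most $2e^2\rho^n\le15\rho^n$ for every $n$.

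Finally, $\mu\widetilde P^n(A)-\widetilde\pi(A)=\langle d\mu/d\pi-u,\widetilde P^n\mathbf 1_A\rangle$. The function $d\mu/d\pi-u$ has mean zero and $L^2$ norm at most $2\|d\mu/d\pi\|_2$, while $\mathbf 1_A$ has standard deviation at most $\frac12$. This proves (15). ∎

Lazy reversible chains and random-scan Gibbs samplers are always positive semidefinite. For the rounded chain (1), the theorem takes the following form.

**Corollary 9.** In the setting of Section 2, assume (6) and the hypotheses of Theorem 8(b). Then $P_h$ has a stationary distribution $\pi_h$ with $\|\pi_h-\pi\circ h^{-1}\|\le\eta$. Moreover, for every machine vector $z$ with $\pi(h^{-1}\{z\})>0$,
$$\|P_h^n(z,\cdot)-\pi_h\|\le15\,\pi(h^{-1}\{z\})^{-1/2}\,\rho^n .$$

**Proof.** Take $\pi_h=\widetilde\pi\circ h^{-1}$ and $\mu=\pi(\,\cdot\mid h^{-1}\{z\})$, and apply Proposition 1. ∎

Thus the rounded chain converges geometrically, at nearly the rate $\lambda$, to nearly the correctly rounded target.

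## 5. Connection between holes and modes.

Holes can be found without computing any eigenvalues. Let $P$ be reversible, and write $\mathcal E(f)=\langle f,Lf\rangle$. Partition $\mathcal X$ into finitely or countably many cells $\mathcal X_j$ of positive probability, at least two in number. The chain *confined* to a cell rejects all moves out of it. The *lumped* chain moves from $j$ to $k$ with probability $\int P(x,\mathcal X_k)\,\pi(dx\mid\mathcal X_j)$.

The next proposition is elementary. Its second assertion is a standard decomposition bound; cf. Jerrum et al. (2004).

**Proposition 10.** Suppose that every confined chain has spectral gap at least $b\in(0,1]$, and that the lumped chain leaves each cell with probability at most $a/2$. Then $L$ has no spectrum in $(a,b)$. If the lumped chain has spectral gap at least $\bar\lambda$, then $P$ has spectral gap at least $b\bar\lambda/8$.

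**Proof.** Write $f=v+w$, where $v$ is constant on each cell and $w$ has mean zero on each cell. The hypotheses give
$$\mathcal E(v)\le a\|v\|_2^2,\qquad\mathcal E(w)\ge b\|w\|_2^2,\qquad\mathcal E(f)\ge b\|w\|_2^2 .$$
For $a<z<b$, self-adjointness yields
$$\langle(L-z)f,w-v\rangle=\langle(L-z)w,w\rangle-\langle(L-z)v,v\rangle\ge\min(b-z,z-a)\|f\|_2^2 .$$
Since $\|w-v\|_2=\|f\|_2$, the self-adjoint operator $L-z$ is bounded below, and hence invertible.

If $\pi(f)=0$, then $\bar\lambda\|v\|_2^2\le\mathcal E(v)\le2\mathcal E(f)+4\|w\|_2^2\le6\mathcal E(f)/b$. As $\bar\lambda\le2$, it follows that $\|f\|_2^2\le8\mathcal E(f)/(b\bar\lambda)$. ∎

When $\bar\lambda>0$, Theorem 8 therefore applies with $m\le1$ and
$$\sqrt\tau\le b^{-1}\sqrt{8a/\bar\lambda}.$$
(If $a\ge b$, take $m=0$.) The ratio $a/\bar\lambda$ is unchanged when all transitions between cells are made rarer by a common factor. So their rarity enters the bias only through a logarithm, and the number of cells does not enter explicitly at all.

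## 6. Optimality.

We next show that $\sqrt\tau$ is the right quantity for every pattern of holes.

**Theorem 11.** Let $\lambda,a_i,b_i$ be any numbers ordered as in (3), and let $0<\epsilon\le1$. There is a finite, irreducible, lazy, reversible chain $P$ satisfying (3), and a kernel $\widetilde P$ satisfying (2), with
$$\|\widetilde\pi-\pi\|\ge c\,\min\big(1,\;6^{-m}\epsilon\sqrt\tau\big).$$

**Proof.** The ratios of the endpoints of the intervals $[\lambda,a_1],[b_1,a_2],\dots,[b_m,1]$ have product $\tau$. Let $[\alpha_1,\beta_1],\dots,[\alpha_r,\beta_r]$ be those with ratio at least 36, in increasing order. We construct a symmetric birth-and-death chain on $\{0,\dots,n-1\}$ satisfying (3), with $n\ge\max(2,6^{-m-1}\sqrt\tau)$. If $r=0$, take two states and move with probability $\lambda/2$.

Otherwise put
$$n_i=\big\lfloor\tfrac13\sqrt{\beta_i/\alpha_i}\big\rfloor,\qquad N_i=n_{i+1}\cdots n_r,\qquad n=N_0,$$
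with $N_r=1$. Then $n$ is as large as required. Since $\beta_{i-1}\le\alpha_i$,

$$\beta_{i-1}N_{i-1}^2\le\tfrac19\beta_iN_i^2,\qquad2\le i\le r.\tag{16}$$

The *level* of the edge $e=\{x-1,x\}$ is the least $i$ such that $N_i$ divides $x$. Let the chain cross an edge of level $i$, in either direction, with probability $w_e=\beta_iN_i/4$. By (16) these probabilities increase with the level. They are therefore at most $\frac14$, and the chain is lazy.

Let $V_i$ be the space of functions which are constant on the consecutive blocks of length $N_i$. A function $f\in V_i$ changes only across edges of level at most $i$, so $\sum_ew_e(\Delta f)^2\le\beta_i\sum_xf(x)^2$.

If instead $f\perp V_{i-1}$, then $f$ has mean zero on each block $B$ of length $N_{i-1}$. The edges inside $B$ have levels $j\ge i$, and at most $N_{i-1}/N_j$ of them have level $j$. By the Cauchy–Schwarz inequality and (16),
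$$\sum_{x\in B}f(x)^2\le N_{i-1}\Big(\sum_{e\subseteq B}|\Delta f|\Big)^2\le\sum_{j\ge i}\frac{4N_{i-1}^2}{\beta_jN_j^2}\sum_{e\subseteq B}w_e(\Delta f)^2\le\frac1{2\alpha_i}\sum_{e\subseteq B}w_e(\Delta f)^2 .$$
By the min–max principle, the eigenvalues of $L$ numbered $\dim V_{i-1}+1$ to $\dim V_i$ in increasing order lie in $[\alpha_i,\beta_i]$. Hence (3) holds.

Now multiply the probabilities of all moves to the right by $1+\epsilon$, so that $\widetilde\pi(x)\propto(1+\epsilon)^x$. The first and the last $\lfloor n/2\rfloor$ states have the same probability under $\pi$, which is at least $\frac13$. Under $\widetilde\pi$ the ratio of their probabilities is at least $1+\epsilon n/2$. If $\|\widetilde\pi-\pi\|\le\frac16$, that ratio is at most $1+12\|\widetilde\pi-\pi\|$. So $\|\widetilde\pi-\pi\|\ge\min(\frac16,\epsilon n/24)$. ∎

For fixed $m$, Theorems 8 and 11 thus determine the worst-case bias under (2) and (3), up to a power of $\log(1/\lambda)$.

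## 7. Examples.

The first example applies the theory to an interacting system with exponentially many modes. The other two show its limits.

**Example 1.** Let $\beta\ge1$ and $\mathcal X=[-2,2]^d$. Let
$$\pi(x)\propto\exp\Big(-\frac\beta2\sum_i(|x_i|-1)^2+\sum_{i<j}J_{ij}x_ix_j\Big),$$
where $J$ is symmetric, with zero diagonal and $\sum_j|J_{ij}|\le1/32$. For large $\beta$ there is a mode in each of the $2^d$ orthants.

Let $P$ choose a coordinate uniformly and update it by a Metropolis step, whose increment has the $\mathcal N(0,1/\beta)$ density $\varphi$. For any density $\nu$, the kernel $\min(\nu(s),\nu(t))\varphi(s-t)$ is a product of positive semidefinite kernels. So $P$ is positive semidefinite. The logarithms of its transition densities are $C\beta$-Lipschitz in $x$ for the supremum norm. Hence (6) holds with $\epsilon\le C\beta\delta$ when $\beta\delta\le1$.

First take $d=1$, and let $\nu$ be the target conditioned on $[0,2]$. Divide the segment from $s$ to $t$ into $k=\lceil\sqrt\beta\rceil$ equal steps $(s_j,s_{j+1})$. Since $\nu$ is unimodal, $\nu\le C\sqrt\beta$ and $\varphi(s_{j+1}-s_j)\ge c\sqrt\beta$, we have
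$$\nu(s)\nu(t)\le C\min\big(\nu(s_j),\nu(s_{j+1})\big)\,\varphi(s_{j+1}-s_j).$$
Also $(f(t)-f(s))^2\le k\sum_j(f(s_{j+1})-f(s_j))^2$, and the map $(s,t)\mapsto(s_j,s_{j+1})$ has Jacobian $1/k$. Integrating over $s$ and $t$, we see that the chain confined to one well has gap at least $c/k^3$, and so at least $\gamma=c\beta^{-3/2}$.

Let $\psi$ be the stationary probability that a step of this one-dimensional chain changes sign. Such a step either has length at least 1 or has an endpoint in $[-\frac12,\frac12]$, so $\psi\le Ce^{-c\beta}$. Bounding the densities from below gives $\psi\ge ce^{-C\beta}$. By Proposition 10, the unconfined chain has gap at least $c\gamma\psi$.

For general $d$, each one-dimensional conditional density is within a constant factor of the density just considered. So the same estimates hold for it, up to constants. Changing $x_j$ moves the conditional law of $x_i$ by at most $16|J_{ij}|$ in total variation, both under $\pi$ and under $\pi$ conditioned on an orthant. These Dobrushin coefficients are symmetric, with row sums at most $\frac12$. By Wu (2006), each of these measures therefore satisfies
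$$\operatorname{Var}f\le2\sum_i\mathbf E\operatorname{Var}(f\mid x_{-i}).$$

Taking the orthants as cells, we may thus use
$$b=c\gamma/d,\qquad a=C\psi,\qquad\lambda=c\gamma\psi/d .$$
Hence $m\le1$, $\tau\le Cd^2\beta^3$ and $p\le C(\beta+\log d)$. Corollary 9 applies with
$$\eta\le C\,2^{-N}\,d\,\beta^{5/2}(\beta+\log d)^{10},$$
as soon as this is less than 1.

So for any fixed tolerance, $N=O(\log(2\beta d))$ bits preserve both the target and the rate of convergence. (For the rate, take $\lambda$ to be the true gap, which only improves the bound.) Since the gap is at most $Ce^{-c\beta}$, a bound of the form $\epsilon/\lambda$ or $\epsilon/\sqrt\lambda$ would require $N$ to grow linearly in $\beta$. A bound proportional to a power of the number of modes would require $N$ to grow linearly in $d$.

**Example 2.** The logarithmic factor in (5) cannot be removed altogether. Let $\pi(x)\propto4^{|x|}$ on $\{-n,\dots,n\}$, and let $P$ be the lazy nearest-neighbour Metropolis chain. Take the cells $\{x\le0\}$ and $\{x>0\}$. The confined chains are biased random walks, whose gaps are at least a universal constant $b$. So $L$ has at most one nonzero eigenvalue below $b$, and by Proposition 10 the gap $\lambda$ is of order $4^{-n}$. For large $n$, (3) holds with the single hole $(\lambda,b)$, and $\tau=1/b$.

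Multiplying the probabilities of moves to the right by $1+\epsilon$ gives $\widetilde\pi(n)/\widetilde\pi(-n)=(1+\epsilon)^{2n}$, whereas $\pi(n)=\pi(-n)\ge\frac13$. As in Theorem 11, the bias is at least $c\min(1,\epsilon\log(1/\lambda))$.

**Example 3.** It is essential that the errors be relative. Let $P$ move between two states with probability $\lambda/2$, where $\lambda<1$, so that $\tau=1$. An absolute error of only $\lambda/2$ in one of the two probabilities can change the stationary distribution from $(\frac12,\frac12)$ to $(\frac13,\frac23)$.
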